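\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cTG}{\mathcal{T/G}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\textbf{Geodesics of Tree Tensor Networks:\\[2pt] A Short Proof and a Correction}}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\textbf{A theorem of Willner, Scharf, Uschmajew, Felser and Trenti matches geodesics of the tree tensor network (TTN) quotient with geodesics of a product of Grassmannians. It treats two notions of geodesic as equal, but they differ. For geodesics of the projected connection, we prove the theorem for all trees and bond dimensions from a single matrix identity. For geodesics of the Riemannian metric, the theorem is false. We give a three-node counterexample, compute these geodesics in closed form, and determine exactly when the correspondence holds. The accompanying regret bound for RADAGRAD fails under both notions.}

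\vspace{10pt}
\hrule
\tableofcontents

\section{Introduction}

Optimizers on a manifold use geodesics both to take steps and to measure progress. On a product of matrix manifolds, geodesics can be computed one factor at a time. The parameters of an orthogonal tree tensor network (TTN) form such a product $\cT$, but the quotient $\cTG$ by the gauge group does not, because each gauge transformation acts on two neighbouring tensors.

The quotient geometry of hierarchical tensors goes back to Uschmajew and Vandereycken~\cite{UV}. It was developed for optimization with orthogonal parameters in~\cite{DSH,WTL}. For other tensor formats and a different metric, Jacobsson~\cite{Jac} obtained explicit geodesics. Recently, Willner, Scharf, Uschmajew, Felser and Trenti compared $\cTG$ with a product $\cZ$ of Grassmannians and a Euclidean space. Their main theorem~\cite[Thm.~1]{WSUFT} asserts the following.
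\begin{quote}
\textbf{(S)} Every geodesic $\hat\gamma:[0,1]\to\cTG$ has a horizontal lift $\gamma$ to $\cT$ whose projection to $\cZ$ is a geodesic of the same length as $\hat\gamma$.
\end{quote}
They give two arguments. The first concerns locally shortest curves, which we call \emph{Riemannian geodesics}. It subdivides the curve, decouples a constrained length minimization, and applies results on Riemannian submersions. The second concerns geodesics of a projected connection with torsion, which we call \emph{autoparallels}. It combines two theorems on quotient connections and then identifies autoparallels with Riemannian geodesics. Torsion can change the geodesics of a metric connection, however~\cite{Mil}, and here it does.

In this paper we settle (S) for both notions. For autoparallels it holds without restriction, and follows by differentiating the projector $BB^T$ twice (Theorem~\ref{thm:main}). The idea of comparing projected accelerations comes from the second argument of~\cite{WSUFT}. Our simplification is that it needs no length minimization and no theorem on submersions or quotient connections. For Riemannian geodesics, which is the reading used in the formal proof in~\cite{WSUFT}, \emph{no proof of \textup{(S)} at full strength exists, because the statement is false} (Proposition~\ref{prop:counter}). We prove the sharp replacement: (S) holds precisely when every bond dimension is either one or maximal (Corollary~\ref{cor:sharp}).

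The mechanism behind the failure is classical. Geodesics of Sasaki's bundle metric need not project to geodesics of the base~\cite{Sas}, and shortest horizontal curves in a principal bundle are governed by the equations of a charged particle~\cite{Mon}. For the Stiefel manifold over the Grassmannian, the normal geodesics of this problem are products of two matrix exponentials~\cite{AM}; see also~\cite{JMS}. The curves that we find at each node are of this known type. What we add is the recursion that couples their charges along the tree.

Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:main} contains the short proof and the counterexample, and Sec.~\ref{sec:concl} summarizes the consequences. Neither result depends on the appendices, which treat the Riemannian exponential map (Appendix~\ref{app:exp}) and the regret bound~\cite[Thm.~4]{WSUFT} (Appendix~\ref{app:regret}).

\section{Preliminaries}\label{sec:prelim}

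We use the setting of~\cite{WSUFT}. Inner products and norms of matrices are those of Frobenius, and the inner product of two tuples is the sum over their components.

\subsection{Manifold structure}
Let $T$ be the set of nodes of a binary tree with root $N$, and let $T^*=T\setminus\{N\}$. Each node $t$ has two children $t_L,t_R$, which are nodes or physical indices. It carries a matrix $B^{(t)}\in\R^{m_t\times\chi_t}$, where $m_t=\chi_{t_L}\chi_{t_R}$. An orthogonal TTN is a tuple
\[
 \theta=(B^{(t)})_{t\in T}\in\prod_{t\in T^*}\St(m_t,\chi_t)\times\R^{m_N\times\chi_N},
 \qquad \St(m,\chi)=\{B\in\R^{m\times\chi}:B^TB=I\}.
\]
The manifold $\cT$ is the open subset of tuples of \emph{full rank}: for each $t\in T^*$, the parent tensor has rank $\chi_t$ when unfolded along its link to $t$. We assume that $\cT$ is nonempty.

\subsection{Quotient structure}
The gauge group $\mathcal G=\prod_{t\in T^*}\mathrm O(\chi_t)$ acts freely by
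\[
 B^{(t)}\mapsto(A^{(t_L)}\otimes A^{(t_R)})^TB^{(t)}A^{(t)},
\]
where $A=I$ at the root and at physical indices. Let $\pi:\cT\to\cTG$ be the quotient map. The \emph{vertical} vectors, which are those tangent to the orbits, have the form
\begin{equation}\label{eq:vertical}
 \sigma_\theta(\Omega)^{(t)}=B^{(t)}\Omega^{(t)}-(\Omega^{(t_L)}\otimes I+I\otimes\Omega^{(t_R)})B^{(t)},
\end{equation}
with $\Omega^{(t)}$ skew-symmetric for $t\in T^*$ and zero otherwise. The \emph{horizontal} space is
\[
 H_\theta=\{(\delta B^{(t)})_{t\in T}:(B^{(t)})^T\delta B^{(t)}=0\text{ for all }t\in T^*\},
\]
with orthogonal projector $\Proj^H$. Every tangent vector is uniquely the sum of a horizontal vector and some $\sigma_\theta(\Omega)$, as one sees by solving for $\Omega$ from the leaves upwards. The metric of $\cTG$ assigns to a tangent vector the norm of its horizontal lift. Note that horizontal and vertical vectors need not be orthogonal.

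The comparison space and its projection are
\[
 \cZ=\prod_{t\in T^*}\Gr(m_t,\chi_t)\times\R^{m_N\times\chi_N},\qquad
 \pi^\cZ(\theta)=\big((B^{(t)}(B^{(t)})^T)_{t\in T^*},\,B^{(N)}\big).
\]
Here the Grassmannian is realized as the manifold of projectors $P=BB^T$; see~\cite{BZA}. Its tangent vectors are $\delta P=\delta B\,B^T+B\,\delta B^T$ with $B^T\delta B=0$, and its usual metric is $\frac12\|\delta P\|^2=\|\delta B\|^2$.

\subsection{Two notions of geodesic}
A \emph{Riemannian geodesic} of $\cTG$ is a critical point of the energy $\frac12\int\|\hat\gamma'\|^2$ with fixed endpoints, or equivalently a locally shortest curve of constant speed.

The projected connection of~\cite{WTL,WSUFT} is defined by $\lift(\nabla^{\cTG}_XY)=\Proj^H(\nabla_{\lift X}\lift Y)$, where $\nabla$ is the ordinary derivative followed by orthogonal projection onto $T_\theta\cT$. Since $H_\theta\subset T_\theta\cT$, a curve with horizontal lift $\gamma$ is a geodesic of this connection, or \emph{autoparallel}, exactly when
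\begin{equation}\label{eq:auto}
 \gamma''(s)\perp H_{\gamma(s)}\qquad\text{for all }s.
\end{equation}

\section{Geodesics of the TTN quotient}\label{sec:main}

\subsection{The correspondence for autoparallels}

\begin{theorem}\label{thm:main}
Every smooth curve $\hat\gamma:[0,1]\to\cTG$ has a horizontal lift $\gamma$. For any such lift, $\tilde\gamma=\pi^\cZ\circ\gamma$ has the same length as $\hat\gamma$, and $\tilde\gamma$ is a geodesic if and only if $\hat\gamma$ is autoparallel. In particular, (S) holds for autoparallels.
\end{theorem}

\begin{proof}
Take any smooth lift and visit the non-root nodes from the leaves upwards. At a node with current matrix $B(s)$, apply the gauge $A(s)$ that solves $A'=-B^TB'A$ with $A(0)=I$. It is orthogonal because $B^TB'$ is skew. This achieves $(BA)^T(BA)'=0$ and changes no other node except the parent, so the final lift is horizontal.

For a horizontal lift, both $\hat\gamma$ and $\tilde\gamma$ have speed $\|\gamma'\|$ by the definition of their metrics. At a non-root node put $P=BB^T$. From $B^TB'=0$ we get $P''B=B''+BB''^TB$. Hence, whenever $B^T\delta B=0$,
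\[
 \ip{P''}{\delta B\,B^T+B\,\delta B^T}=2\ip{P''B}{\delta B}=2\ip{B''}{\delta B}.
\]
The curve $P$ is a geodesic exactly when its acceleration is normal to the Grassmannian, that is, when the left side vanishes for all such $\delta B$. The right side vanishes for all such $\delta B$ exactly when~\eqref{eq:auto} holds at this node. At the root, both conditions read $B''=0$.
\end{proof}

Thus the map $\mathrm R^{\mathrm{Exp}}$ of~\cite[Cor.~2]{WSUFT}, which follows a horizontally lifted Grassmann geodesic at each non-root node and a straight line at the root, represents the exponential map of $\nabla^\cTG$.

\subsection{A counterexample for Riemannian geodesics}\label{sec:counter}

Consider four physical indices of dimension two, two bonds of dimension two, and a scalar output. A point of $\cT$ is a triple $(U,V,C)$ with $U,V\in\St(4,2)$ and $C\in\R^{2\times2}$ invertible. It represents the rank-two matrix $UCV^T$, and the gauge group sends it to $(UA_1,VA_2,A_1^TCA_2)$.

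\begin{proposition}\label{prop:counter}
For this network, (S) is false for Riemannian geodesics.
\end{proposition}

\begin{proof}
Take a Riemannian geodesic whose horizontal lift $\gamma=(U,V,C)$ has $C(0)=I$, $U'(0)\ne0$, and $C'(0)$ nonzero and skew. For a small initial velocity it is defined on $[0,1]$.

For skew $S\in\R^{4\times4}$, the maps $U\mapsto e^{\varepsilon S}U$ commute with the gauge and preserve horizontal vectors and their norms. They therefore define a Killing field on $\cTG$. Subtracting the vertical vector $(U\Omega,0,-\Omega C)$ with $\Omega=U^TSU$ from $(SU,0,0)$ gives its horizontal lift,
\[
 \big((I-UU^T)SU,\;0,\;U^TSUC\big).
\]
Along a Riemannian geodesic, the inner product of the velocity with a Killing field is constant. Here it equals $\ip{S}{U'U^T+UC'C^TU^T}$. As $S$ is arbitrary,
\begin{equation}\label{eq:noether}
 (U'U^T-UU'^T)+U(C'C^T-CC'^T)U^T\quad\text{is constant.}
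\end{equation}

Suppose that (S) holds for this geodesic. By Theorem~\ref{thm:main} it is then autoparallel, so $U''=UU^TU''=-UU'^TU'$. The first summand of~\eqref{eq:noether} thus has derivative $U''U^T-UU''^T=0$, and the second summand must be constant as well. The second summand has rank two at $s=0$, and its range always lies in the column space of $U(s)$. Hence $UU^T$ is constant, and $U'=(UU^T)'U=0$. This contradicts $U'(0)\neq0$.
\end{proof}

Each argument in~\cite{WSUFT} has a gap. The first infers that a curve which is shortest among \emph{horizontal} curves between two Stiefel matrices is a Stiefel geodesic. But fixing the final matrix, and not only its span, is an extra constraint on the projected curve. The second uses that geodesics depend only on the symmetric part of a connection. This is true, but the symmetric part of $\nabla^\cTG$ need not be the Levi-Civita connection.

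\section{Conclusion}\label{sec:concl}

The correspondence between $\cTG$ and $\cZ$ is a statement about the projected connection, and in that form it reduces to one identity. In particular $\mathrm R^{\mathrm{Exp}}$ defines a valid retraction, and nothing here affects the definition of the optimizers in~\cite{WSUFT} or their reported performance.

The metric consequences do change. The Riemannian exponential map is given by Theorem~\ref{thm:exp} below. The node-wise distance formula is in general only a lower bound (Corollary~\ref{cor:dist}). The regret inequality for RADAGRAD fails for suitable sequences of convex least-squares losses (Theorem~\ref{thm:regret}). We do not decide whether RADAGRAD converges in expectation when the batches are sampled independently.

\appendix
\numberwithin{equation}{section}

\section{The Riemannian exponential map}\label{app:exp}

Define the partial traces by $\ip{\tr_RW}{\Omega}=\ip{W}{\Omega\otimes I}$ and $\ip{\tr_LW}{\Omega}=\ip{W}{I\otimes\Omega}$. Given $\xi=(\delta B^{(t)})_{t\in T}\in H_\theta$, set $\Lambda^{(N)}=0$ and compute from the root downwards
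\begin{equation}\label{eq:rec}
\begin{aligned}
 p^{(t)}&=\delta B^{(t)}+\tfrac12B^{(t)}\Lambda^{(t)},&\qquad
 W^{(t)}&=p^{(t)}(B^{(t)})^T-B^{(t)}(p^{(t)})^T,\\
 \Lambda^{(t_L)}&=\tr_RW^{(t)},&
 \Lambda^{(t_R)}&=\tr_LW^{(t)}.
\end{aligned}
\end{equation}
The second line is used only for children that are nodes. All $W^{(t)}$ and $\Lambda^{(t)}$ are skew. We drop the index $t$ in node-wise formulas.

\begin{theorem}\label{thm:exp}
Let $\gamma$ be a horizontal lift of a Riemannian geodesic, with $\gamma(0)=\theta$ and $\gamma'(0)=\xi$. Then
\begin{equation}\label{eq:exp}
 B^{(t)}(s)=e^{sW^{(t)}}B^{(t)}e^{-s\Lambda^{(t)}}\quad(t\in T^*),\qquad
 B^{(N)}(s)=B^{(N)}+s\,\delta B^{(N)}.
\end{equation}
\end{theorem}

\begin{proof}
Apply~\eqref{eq:rec} to $\gamma'(s)$ for every $s$. The vector $p=(p^{(t)})_{t\in T}$ is orthogonal to all vertical vectors, since~\eqref{eq:vertical} gives the telescoping sum
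\[
 2\ip{p}{\sigma_\gamma(\Omega)}=\sum_{t\in T}\Big(\ip{\Lambda^{(t)}}{\Omega^{(t)}}-\ip{\Lambda^{(t_L)}}{\Omega^{(t_L)}}-\ip{\Lambda^{(t_R)}}{\Omega^{(t_R)}}\Big)=0,
\]
in which the terms of physical indices are omitted.

Let $\eta$ be a horizontal field along $\gamma$ that vanishes at both ends. Choose a variation $\gamma_\varepsilon$ with fixed ends and variation field $\eta$, and let a dot denote $\partial_\varepsilon|_{\varepsilon=0}$. Split $\gamma_\varepsilon'=h_\varepsilon+\sigma_{\gamma_\varepsilon}(\Omega_\varepsilon)$ with $h_\varepsilon$ horizontal. Since $\Omega_0=0$, the difference $\eta'-\dot h=\sigma_\gamma(\dot\Omega)$ is vertical, so $\ip{p}{\dot h}=\ip{p}{\eta'}$. At each non-root node, differentiating $B_\varepsilon^Th_\varepsilon=0$ in $\varepsilon$ and $B^T\eta=0$ in $s$ gives $B^T\dot h=-\eta^TB'$ and $B^T\eta'=-B'^T\eta$. Therefore
\[
 \ip{\gamma'}{\dot h}=\ip{\gamma'}{\eta'}+\frac12\sum_{t\in T^*}\ip{\Lambda}{\eta^TB'-B'^T\eta}
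 =\ip{\gamma'}{\eta'}-\sum_{t\in T^*}\ip{B'\Lambda}{\eta}.
\]
The energy of $\pi\circ\gamma_\varepsilon$ is $\frac12\int\|h_\varepsilon\|^2$. After integration by parts, its first variation is $-\int\sum_{t\in T}\ip{B''+B'\Lambda}{\eta}$, and this vanishes for every $\eta$. At the root we obtain $B''=0$. At the other nodes we obtain $(I-BB^T)B''=-B'\Lambda$. Together with $B^TB''=-B'^TB'$, this gives
\begin{equation}\label{eq:geo}
 B''=-BB'^TB'-B'\Lambda .
\end{equation}

Now $W=B'B^T-BB'^T+B\Lambda B^T$ is constant at the root. If $\Lambda$ is constant at a non-root node, then~\eqref{eq:geo} yields
\[
 W'=B''B^T-BB''^T+B'\Lambda B^T+B\Lambda B'^T=0.
\]
By induction down the tree, all $W^{(t)}$ and $\Lambda^{(t)}$ are constant. Finally, $B'=WB-B\Lambda$ at each non-root node, and the solution of this linear equation is~\eqref{eq:exp}.
\end{proof}

\begin{corollary}\label{cor:sharp}
A Riemannian geodesic with lifted initial velocity $\xi$ satisfies (S) if and only if
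\begin{equation}\label{eq:crit}
 \delta B^{(t)}\Lambda^{(t)}=0\qquad\text{for all }t\in T^*.
\end{equation}
If $\chi_t\in\{1,m_t\}$ for all $t\in T^*$, this always holds. Otherwise it fails at every $\theta\in\cT$ for almost every $\xi\in H_\theta$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and~\eqref{eq:geo}, (S) means that $B'(s)\Lambda=0$ at all non-root nodes and all times. By~\eqref{eq:exp} we have $B'(s)\Lambda=e^{sW}\delta B\,\Lambda e^{-s\Lambda}$, which proves the criterion. If $\chi_t=1$ then $\Lambda^{(t)}=0$, and if $\chi_t=m_t$ then $\delta B^{(t)}=0$.

For the last claim, note that $\Lambda^{(t)}$ depends only on the components of $\xi$ at strict ancestors of $t$. We show by induction down the tree that it can equal any skew matrix. Let $t$ be, say, the left child of $u$. Then $p^{(u)}$ can be any tangent vector to the factor of $\cT$ at $u$: this is clear if $u=N$, and it follows from the induction hypothesis otherwise. For skew $\Omega$, the tangent vector $p^{(u)}=(\Omega\otimes I)B^{(u)}$ gives
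\[
 \Lambda^{(t)}=\Omega\Gamma+\Gamma\Omega,\qquad\Gamma=\tr_R\big(B^{(u)}(B^{(u)})^T\big).
\]
By the full-rank condition $\Gamma$ is positive definite, so $\Omega\mapsto\Omega\Gamma+\Gamma\Omega$ is a bijection on skew matrices. This completes the induction.

If $1<\chi_t<m_t$, choose $\Lambda^{(t)}\ne0$ and $\delta B^{(t)}=ab^T$, where $a\neq0$, $(B^{(t)})^Ta=0$ and $b^T\Lambda^{(t)}\ne0$. This shows that $\delta B^{(t)}\Lambda^{(t)}$ is a nonzero polynomial in $\xi$, so its zero set has measure zero.
\end{proof}

\begin{corollary}\label{cor:dist}
Let a horizontal lift of a shortest geodesic join $\theta=(B^{(t)})$ to $\theta'=(C^{(t)})$. Then
\[
 d^\cTG([\theta],[\theta'])^2\ge\sum_{t\in T^*}d^\Gr([B^{(t)}],[C^{(t)}])^2+\|B^{(N)}-C^{(N)}\|^2,
\]
and the inequality is strict unless~\eqref{eq:crit} holds.
\end{corollary}

\begin{proof}
The left side is the squared length of the constant-speed curve $\tilde\gamma$. The right side is the squared distance in $\cZ$ between its endpoints. Equality forces $\tilde\gamma$ to be a geodesic.
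\end{proof}

\section{Regret of RADAGRAD}\label{app:regret}

RADAGRAD, as adapted in~\cite{WSUFT} from~\cite{BG}, receives losses $\hat f_1,\dots,\hat f_K$ on $\cTG$. Let $G_k\in H_{\theta_k}$ be the lifted gradient of $\hat f_k$ at the current iterate. Starting from $v_0^{(t)}=0$, the algorithm sets
\[
 v_k^{(t)}=v_{k-1}^{(t)}+\|G_k^{(t)}\|^2,\qquad
 \theta_{k+1}=\mathrm R^{\mathrm{Exp}}_{\theta_k}\Big(\big(-\alpha\,G_k^{(t)}/(v_k^{(t)})^{1/2}\big)_{t\in T}\Big).
\]
Its regret is $R_K=\sum_k\big(\hat f_k([\theta_k])-\hat f_k([\theta_*])\big)$, where $[\theta_*]$ minimizes $\sum_k\hat f_k$. Theorem~4 of~\cite{WSUFT} assumes that $\alpha\le\pi/2$, that the gradients are bounded, and that the objective is geodesically convex on a compact, geodesically convex set of diameter at most $D_\infty$ which contains $[\theta_*]$ and the iterates. It concludes that
\begin{equation}\label{eq:claimed}
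 R_K\le\Big(\frac{D_\infty^2}{2\alpha}+\alpha\Big)\sum_{t\in T}(v_K^{(t)})^{1/2}.
\end{equation}
Theorem~\ref{thm:main} does not rescue this bound. Its proof telescopes distances to one representative $\theta_*$, whereas the horizontal lift of the geodesic from $[\theta_k]$ to $[\theta_*]$ ends at a representative that depends on $k$. The following example exploits this dependence.

\begin{theorem}\label{thm:regret}
Consider the network of Sec.~\ref{sec:counter}, with convexity defined by either notion of geodesic. There are a compact convex set $\cK$ and a step size $\alpha\le\pi/2$ with the following property. For every $M$ there is a finite sequence of least-squares losses, each convex on $\cK$, such that all $\|G_k\|\le1$, the iterates and $[\theta_*]$ lie in $\cK$, and
\[
 R_K>M\sum_{t\in T}(v_K^{(t)})^{1/2}.
\]
Hence~\eqref{eq:claimed} is false. The same holds if $\mathrm R^{\mathrm{Exp}}$ is replaced by the Riemannian exponential map.
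\end{theorem}

\begin{proof}
The map $\tau(U,V,C)=UCV^T$ identifies $\cTG$, as a smooth manifold, with the embedded manifold of $4\times4$ matrices of rank two. Put $U_0=V_0=(e_1,e_2)$, $\theta_0=(U_0,V_0,I)$ and $X_0=\tau(\theta_0)$.

\emph{Convexity.} The function $\|X-X_0\|^2$ has a nondegenerate minimum at $X_0$, so its Hessian there is positive definite for every connection. For every connection, sufficiently small coordinate balls are geodesically convex~\cite{Whi}. By continuity there are a compact convex neighbourhood $\cK$ of $X_0$ and an $r\in(0,\frac14)$ such that $\|X-Y\|^2$ is convex on $\cK$ whenever $\|Y-X_0\|\le2r$, and such that $\cK$ contains all rank-two matrices within $4r$ of $X_0$. A positive combination of these functions equals $w\|X-\bar Y\|^2$ plus a constant, with $\|\bar Y-X_0\|\le2r$. A best approximation of $\bar Y$ of rank at most two lies within $4r<1$ of $X_0$. It therefore has rank two and belongs to $\cK$, as required of $[\theta_*]$.

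\emph{Prescribing gradients.} Let $\|\tau(\theta)-X_0\|\le r$ and $0\ne G\in H_\theta$. There is a unique matrix $Z$, tangent at $\tau(\theta)$, with $\ip{Z}{\mathrm D\tau(\theta)[\eta]}=\ip G\eta$ for all $\eta\in H_\theta$. By compactness $\|Z\|\le c\|G\|$, where $c$ depends only on $\cK$. The loss
\begin{equation}\label{eq:loss}
 \hat f(X)=\frac{\|Z\|}{2r}\|X-Y\|^2,\qquad Y=\tau(\theta)-r\frac{Z}{\|Z\|},
\end{equation}
is of the type above and has lifted gradient $G$ at $\theta$. It is the squared error on a batch whose features are the sixteen product basis vectors, suitably scaled. It satisfies $0\le\hat f(X)\le8rc\|G\|$ for $\|X-X_0\|\le2r$. If $G$ has only a root component, then $Z=UG^{(N)}V^T$ and $\|Z\|=\|G\|$.

\emph{Prescribing steps.} If $v_{k-1}^{(t)}>0$, any horizontal step $\delta$ with $\|\delta\|<\alpha$ at node $t$ is produced by
\begin{equation}\label{eq:steer}
 v_k^{(t)}=\frac{v_{k-1}^{(t)}}{1-\|\delta\|^2/\alpha^2},\qquad
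 G_k^{(t)}=-\frac{(v_k^{(t)})^{1/2}}{\alpha}\,\delta .
\end{equation}
For $k=1$, the second formula produces any step whose three components have norm $\alpha$, with freely chosen values $v_1^{(t)}>0$.

\emph{The run.} Let $\theta_1=\mathrm R^{\mathrm{Exp}}_{\theta_0}(\xi)$, where the components of $\xi\in H_{\theta_0}$ have norm $\alpha$ and the root component is a positive multiple of $I$. Fix $\alpha<r$ so small that $\|\tau(\theta_1)-X_0\|\le r$. The first step retraces this curve back to $\theta_0$, with $v_1=(\varepsilon^2,\varepsilon^2,1)$ at the nodes $(U,V,C)$. It is followed by $m$ copies of a four-step cycle, so that $K=4m+1$.

To describe the cycle, keep the columns of $U$ in $\R^3\subset\R^4$ and view them as a tangent frame of the unit sphere at their cross product. The condition $U^TU'=0$ then says that the frame is transported in parallel, and great circles give Grassmann geodesics of the same length. The first three steps carry $U$ around a small spherical triangle of area $\varphi>0$, with $V$ and $C$ fixed. By the Gauss--Bonnet theorem they end at $X_\varphi=U_0QV_0^T$, where $Q$ is a rotation by $\pm\varphi$. The fourth step changes only the root, from $I$ to $Q^T$, and returns to $X_0$. Its length is $h=\|Q-I\|>0$. The algorithm commutes with the gauge action, so the cycle can be repeated.

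For a small triangle, all four steps are shorter than $\alpha$, all iterates lie within $r$ of $X_0$, and $h$ is as small as we wish. Every step satisfies~\eqref{eq:crit}: the root steps have $\delta U=\delta V=0$, and all other steps have $\Lambda=0$. The two exponential maps therefore give the same run.

\emph{The regret.} In every cycle, the loss~\eqref{eq:loss} of the fourth step has the same target $Y_*=X_\varphi+\frac rh(X_0-X_\varphi)$. This matrix has the form $U_0CV_0^T$ and lies within $r$ of $X_0$, so it has rank two. Let $g_1,\dots,g_m$ be the gradient norms of these steps. The $j$-th of these losses equals $rg_j/2$ at the iterate and zero at $Y_*$. Put $v=v_K^{(N)}=(1-h^2/\alpha^2)^{-m}$. Then $\sum_jg_j^2=v-1$, and $g_j\le h\sqrt v/\alpha$ by~\eqref{eq:steer}. Hence $\sum_jg_j\ge\alpha(v-1)/(h\sqrt v)$. The total loss at $[\theta_*]$ is at most that at $Y_*$, so
\[
 R_K\ge\frac{r\alpha}{2h}\,\frac{v-1}{\sqrt v}-8rc\sum_{\text{other steps }k}\|G_k\| .
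\]
For fixed $m$, the gradients of the triangle steps are proportional to $\varepsilon$. As $\varepsilon\to0$, the last sum therefore tends to $1$, and $\sum_t(v_K^{(t)})^{1/2}$ tends to $\sqrt v$. Thus
\[
 \liminf_{\varepsilon\to0}\frac{R_K}{\sum_t(v_K^{(t)})^{1/2}}\ge\frac{r\alpha}{2h}\Big(1-\frac1v\Big)-\frac{8rc}{\sqrt v}.
\]
Choose the triangle so that $r\alpha/(2h)>M$, then $m$ large, then $\varepsilon$ small. Finally, multiply all losses by one positive constant so that every $\|G_k\|\le1$. This changes neither the iterates nor the ratio.
\end{proof}

\end{document}
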